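# The Optimal Convergence Rate of Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration and policy mirror ascent shrink the error by a factor of about $\gamma$ per exact policy evaluation. The classical lower bounds for these methods concern particular update rules, so they do not say how fast policy optimization can be. We determine the optimal rate over all randomized algorithms. For horizon $H=1/(1-\gamma)$, reaching relative error $\epsilon$ takes $\tilde\Theta\big(\sqrt{H\ln(1/\epsilon)}+\ln(1/\epsilon)\big)$ evaluations. Equivalently, the best error after $T\le H$ evaluations decays as $\gamma^{\tilde\Theta(T^2)}$. Our lower bound uses two actions and polynomially many states. It holds even when the algorithm receives exact gradients, occupancy measures and evaluations under rewards of its choice, and it applies to every policy parameterization. Our matching algorithm runs in polynomial time and observes only $Q^\pi$ for the true reward.

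## 1 INTRODUCTION

The theory of policy gradient (PG) methods usually begins by assuming that each policy is evaluated exactly. In this setting, natural policy gradient (NPG) and policy mirror ascent converge linearly (Bhandari and Russo, 2021; Lan, 2023; Xiao, 2022). With large enough step-sizes they match the rate $\gamma^T$ of policy iteration (Johnson et al., 2023). Recently, Asad et al. (2024) proved a problem-dependent linear rate for softmax policy mirror ascent (SPMA). For bandits, they also obtained an error that is doubly exponentially small in $T$. These results invite the search for faster methods, through momentum (Chen et al., 2024), lookahead (Efroni et al., 2018) or better step-sizes.

In convex optimization, such a search is guided by lower bounds that hold for every algorithm (Nemirovski and Yudin, 1983). For Markov decision processes (MDPs), the corresponding question is how many exact policy evaluations are needed to find a near-optimal policy. Lower bounds are delicate here. A single query returns a real number for every state-action pair, and it propagates information across the entire horizon. We answer the question up to polylogarithmic factors through the following contributions.

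**Contribution 1**: In Section 3, we prove that every randomized algorithm making $T$ first-order queries has relative error $\exp(-\tilde O(\min\{T^2/H,\,T\}))$ or larger on some two-action MDP with $\mathrm{poly}(T)$ states. There is no restriction on the update rule, memory or computation. In particular, the doubly exponential bandit rate cannot extend to MDPs as a global guarantee.

**Contribution 2**: In Section 4, we give an algorithm that attains this rate from evaluations of the true reward alone. Its contraction per evaluation improves with the budget, so $\ln(1/\epsilon)$ enters the leading term under a square root.

**Contribution 3**: The two results determine the query complexity jointly in $H$ and $\epsilon$ (Corollary 3). They also show that occupancy measures, auxiliary rewards and Hessian-vector products save at most polylogarithmic factors over plain evaluations in the worst case.

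## 2 PROBLEM FORMULATION

Consider an MDP with $S$ states, $A$ actions, transition matrix $P\in\mathbb R^{SA\times S}$, rewards $r\in[0,1]^{SA}$, initial distribution $\rho$ and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. For a policy $\pi$, write $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. Then
$$Q^\pi=r+\gamma PV^\pi,\qquad V^\pi=\pi Q^\pi,\qquad A^\pi=Q^\pi-V^\pi,\qquad J(\pi)=\langle\rho,V^\pi\rangle .$$
A policy is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon H$. The algorithm does not know $P$, and we consider two ways of accessing it.

An **evaluation** takes a policy $\pi$ and returns $Q^\pi$.

A **first-order query** takes a policy $\pi$, vectors $r',\nu\in\mathbb R^{SA}$ and $v\in\mathbb R^S$, and a number $\lambda\in[0,1]$. It returns the solutions $Q$ and $x$ of
$$Q=r'+\gamma P(v+\lambda\,\pi Q),\qquad x(s,a)=\nu(s,a)+\gamma\,\pi(a|s)\,(P^\top x)(s).\tag{1}$$

When $r$ is known, a constant number of first-order queries gives an evaluation, a Bellman backup, an occupancy measure, or the exact generalized advantage estimate (Schulman et al., 2015). It also gives the gradient of $J$ or a Hessian-vector product, for any smooth parameterization. Hence this model covers the exact versions of NPG, SPMA, TRPO and PPO, with tabular, log-linear or neural policies.

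We use exact real arithmetic. The notation $\tilde O$ hides polylogarithmic factors in $S$, $A$, $H$ and the number of queries. It does not hide a factor $\ln(1/\epsilon)$.

## 3 LIMITS OF POLICY OPTIMIZATION

Our instance rests on two effects. First, $T$ queries cannot detect a bias of about $T^{-1/2}$ in a transition probability, unless they are aimed at it. Such a bias changes values substantially over about $T$ steps. Second, aiming requires information from further along the trajectory, and each query reveals only one stage of this information. Chaining $T$ stages of length about $T$ gives the exponent $T^2$.

### 3.1 Hard Instance

Let $T$ be large, and set
$$\ell=\ln T,\quad k=\lceil20\log_2T\rceil,\quad w=T^2,\quad \mu=\frac1{2\ell\sqrt T},\quad n\in\{1,\lceil T\ell^4\rceil\}.$$
Define
$$(\alpha,\beta)=\begin{cases}\big(\frac{1+\mu}2,\ \frac{1+\mu/2}2+T^{-2}\big)&\text{if }n=1,\\[2pt] (1-T^{-2},\ 2T^{-2})&\text{otherwise.}\end{cases}$$

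A *lane* is a string $p\in\{0,1\}^{k+1}$. Fix a prime $q\in[T^4,2T^4]$, and for $c\in\mathbb F_q$ let $h_c(p)=\sum_{i=0}^kp_ic^i\in\mathbb F_q$. Two distinct lanes have the same hash for at most $k$ values of $c$. Each lane has a public sign vector $\sigma_p\in\{\pm1\}^w$. The sign vectors and a power of two $F=T^{O(1)}$ are fixed in Appendix A.

The MDP is a chain of gadgets $m=0,\dots,k(T+1)$, traversed in decreasing order. Each gadget has a *baseline* state and one *wire* state for each $b\in\{0,1\}^k$. In gadget $0$ these states are absorbing. Its wire $0^k$ pays reward $1$, and every other reward in the MDP is zero. In gadget $m\ge1$ the moves are as follows.

1. At wire $b$, the agent picks one of the two lanes $p$ with prefix $b$ and enters the *lane state* $(0,p,0)$.
2. From lane state $(i,p,l)$ with $i<n$, it moves to the *choice state* $(i,p,l,c)$, where $c\in\mathbb F_q$ is uniform. We call $l$ the level.
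3. A choice state has $F$ actions, each with a hidden *row* $g\in\mathbb R^w$. For $u\in[w]$, the action leads to the *junction* $(i,l,c,h_c(p),u,\pm)$ with probability $(1\pm g(u)/\ell)/(2w)$.
4. At junction $(i,l,c,y,u,\pm)$, the agent picks any lane $p'$ with $h_c(p')=y$ and moves to $(i+1,p',l\pm\sigma_{p'}(u))$.
5. From $(n,p,l)$, it moves to gadget $m-1$. If $l>3\mu n/4$, it enters the wire named by the last $k$ bits of $p$. Otherwise it enters the baseline.
6. From the baseline, it also reaches gadget $m-1$ in $3n+2$ moves. With probability $\beta$ it may pick any wire there, and otherwise it enters the baseline.

The start state has one action for each wire of the top gadget. To obtain two actions per state, we implement every move by a binary tree or a path of one common depth $O(\ell)$. The random transition takes place on the last edge. Every route through a gadget then has the same length $D=O(n\ell)$.

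It remains to draw the rows. Let $\omega_1=\dots=\omega_k=0$, and let the later bits $\omega_j$ be independent and uniform. The *true wire* and *true lane* of gadget $m$ are
$$b_m=(\omega_{m+k},\dots,\omega_{m+1}),\qquad p_m=(\omega_{m+k},\dots,\omega_m).$$
Thus $p_m$ leads from $b_m$ to $b_{m-1}$. Draw all rows independently from $N(0,I_w)$. At each choice state of each true lane $p_m$, pick one action uniformly and independently, and add $T^{-1/2}\sigma_{p_m}$ to its row. We call this action *planted*. With probability $1-o(1)$ all rows define valid probabilities (Lemma 1). The algorithm knows everything except $\omega$, the planted actions and the rows.

### 3.2 Theoretical Results

**Theorem 1.** *There are absolute constants $C$ and $T_0$ with the following property. For every $\gamma\in[1/2,1)$ and $T\ge T_0$, there is a distribution over MDPs with two actions, at most $T^C$ states and known rewards, on which every randomized algorithm making at most $T$ first-order queries returns, with probability at least $0.9$, a policy $\hat\pi$ with*
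$$J(\pi^*)-J(\hat\pi)\ \ge\ \frac H4\exp\left(-C\min\left\{\frac{T^2\ln^6T}{H},\ T\ln^2T\right\}\right).$$

The proof is in Appendix A. If we add as many copies of the start state as there are other states, the same proof gives half of this bound for uniform $\rho$. The result therefore also holds under the exploration assumption of Asad et al. (2024). The number of states must grow with $T$, since $S$ first-order queries reveal $P$.

## 4 ATTAINING THE OPTIMAL RATE

Let $\pi_0$ be a random policy. Call a state *active* if $Q^{\pi_0}(s,\cdot)$ is not constant. Almost surely, actions at the other states never affect any value (Lemma 4). We therefore work with the discounted transition matrix $\bar P$ between successive active states. Its rows sum to at most $\gamma$.

A *sweep* of a substochastic matrix is one random draw from each of its rows, with the missing mass assigned to a sink of value zero. Draws from different rows may be dependent.

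The algorithm first perturbs $\pi_0$ by small SPMA steps with state-dependent step-sizes. Evaluating these policies lets it compute products with $\bar P$, and hence sweeps. It then spends half of its budget, roughly, on one set of sweeps. It reuses this set in every iteration to look $h$ steps ahead.

> **Algorithm 1: Sketched lookahead policy iteration**
>
> **Input:** integers $1\le h\le H$ and $K\ge1$. Set $\lambda=1-1/h$.
>
> 1. Draw each $\pi_0(\cdot|s)$ independently and uniformly from the simplex. Build a routine for products with $\bar P$ (Lemma 6).
> 2. Draw and store $\tilde O(h)$ sweeps of $\lambda\bar P$ (Lemma 5).
> 3. For $t=0,\dots,K-1$:
>    - Evaluate $\pi_t$ and let $\Delta_t=\max_{s,a}A^{\pi_t}(s,a)$. If $\Delta_t=0$, return $\pi_t$.
>    - Use the stored sweeps and $\tilde O(1)$ products to approximate the solution of $q_t=A^{\pi_t}+\lambda\bar P\max_aq_t(\cdot,a)$ (Appendix B.3).
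>    - Add independent noise, uniform on $[0,\Delta_t/(4H^2)]$, to each entry. Let $\pi_{t+1}$ be greedy for the result.
> 4. Return $\pi_K$.

### 4.1 Comparison to Existing Approaches

**Comparison to lower bounds for MDPs**: Johnson et al. (2023) show that mirror ascent updates cannot beat $\gamma^T$, and Arda and Eryilmaz (2026) give an average-reward counterpart. The bounds of Goyal and Grand-Clément (2023) restrict iterates to a span of Bellman residuals. The exponential bounds of Fearnley (2010), Li et al. (2021) and Zhong and Ye (2026) concern specific algorithms. Theorem 1 has none of these restrictions, and Theorem 2 shows that the rate $\gamma^T$ can be improved once they are removed.

**Comparison to other query lower bounds**: Revealing one stage per query follows Nemirovski and Yudin (1983) and pointer chasing (Nisan and Wigderson, 1993). Planted Gaussian instances and truncated likelihood ratios appear in Simchowitz et al. (2018). Our additional task is to stop one evaluation from crossing many stages, while keeping almost all of the value from one stage to the next.

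**Comparison to lookahead and variance reduction**: The vector $q_t$ defines the $\kappa$-greedy step of Efroni et al. (2018). Reusing samples across accurately solved subproblems is due to Jin et al. (2025). The solver of Jin et al. (2024) uses $\tilde O(h^2)$ samples per pair at horizon $h$. Lemma 7 combines their truncation with a total-variance argument (Azar et al., 2013) and a dyadic recursion, and uses $\tilde O(h)$. Our sampler adapts the ideas of Jayaram and Woodruff (2018). Lemma 6 uses a homotopy similar to that of Jambulapati et al. (2023) for symmetric matrices.

### 4.2 Theoretical Guarantee

**Theorem 2.** *Algorithm 1 makes $\tilde O(\sqrt H+h+K)$ evaluations and $\mathrm{poly}(S,A,H,K)$ arithmetic operations. With probability at least $0.9$, its output $\hat\pi$ satisfies*
$$\|V^*-V^{\hat\pi}\|_\infty\le H\exp\left(-\frac{hK}{4H}\right).$$

The proof is in Appendix B. The costs $h$ and $K$ add, while their benefits multiply. This matches the lower bound.

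**Corollary 3.** *For $\epsilon\le1/8$, let*
$$T^\star=\sqrt{H\ln(1/\epsilon)}+\ln(1/\epsilon).$$
*Then $T^\star\,\mathrm{polylog}(SAT^\star)$ evaluations suffice to find an $\epsilon$-optimal policy with probability $0.9$. Conversely, $\Omega(T^\star/\ln^3T^\star)$ first-order queries are necessary on two-action MDPs with $\mathrm{poly}(T^\star)$ states.*

*Proof.* For the upper bound, take $h=\min\{\lfloor H\rfloor,\lceil\sqrt{H\ln(1/\epsilon)}\rceil\}$ and $K=\lceil4H\ln(1/\epsilon)/h\rceil$.

For the lower bound, let $T^\star$ be large and $T=\lfloor cT^\star/\ln^3T^\star\rfloor$ for a small constant $c$. The exponent in Theorem 1 is then at most $\frac14\ln(1/\epsilon)$ in absolute value. The error is at least $H\epsilon^{1/4}/4>\epsilon H$. ∎

## 5 DISCUSSION

We determined the worst-case rate of policy optimization with exact evaluations, up to polylogarithmic factors. The rate is $\gamma^{\tilde\Theta(T^2)}$ until $T$ reaches the horizon, and $e^{-\tilde\Theta(T)}$ afterwards. No choice of mirror map, momentum or parameterization can improve it.

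Algorithm 1 establishes that the lower bound is tight, and we do not propose it for practice. It is tabular, its logarithmic factors are large, and its probes rely on exact evaluations. We have not determined the optimal rate for noisy evaluations, or for MDPs with fewer states than Theorem 1 requires.

# Supplementary Material

## Organization of the Appendix

- A: Lower Bound Proofs
- B: Upper Bound Proofs

## A Lower Bound Proofs

Throughout, $T$ exceeds a sufficiently large absolute constant.

### A.1 Optimal Values

**Lemma 1.** *With probability $1-o(1)$, the construction is a valid MDP with the following property. In each gadget $m$, the optimal value of the true wire exceeds that of the baseline by at least $H(\gamma^D(\alpha-\beta))^m$. No other wire has a higher optimal value than the baseline.*

*Proof.* There are $T^{O(1)}$ rows, and a standard Gaussian exceeds $\ell/2$ in absolute value with probability $T^{-\omega(1)}$. So with probability $1-o(1)$, the Gaussian part $\xi$ of every row, in every lane $p$, satisfies
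$$\|\xi\|_\infty\le\ell/2,\qquad|\langle\xi,\sigma_p\rangle|\le\ell\sqrt w/2 .$$
The transition probabilities are then valid.

An action with row $g$ gives the level increment $\pm\sigma_p(u)$ mean $\langle g,\sigma_p\rangle/(\ell w)$. For planted actions this is at least $2\mu-1/(2T)\ge\mu$. For all other actions it is at most $1/(2T)\le\mu/2$.

We use induction on $m$. The claim holds for $m=0$. Suppose that in gadget $m-1$ the baseline has value $z$, the true wire has value $z+e$ with $e>0$, and the other wires have value at most $z$. The baseline of gadget $m$ then has value $\gamma^D(z+\beta e)$.

From $b_m$, the agent can stay in lane $p_m$ and take planted actions. Its final level exceeds $3\mu n/4$ with probability at least $\alpha$. For $n=1$ this is immediate. Otherwise, Azuma's inequality bounds the failure probability by $e^{-n\mu^2/32}\le T^{-2}$. Thus $b_m$ has value at least $\gamma^D(z+\alpha e)$.

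Now start from another wire, under any policy. Exactly two lanes end in $b_{m-1}$, namely $p_m$ and a sibling with no planted action. The agent does not start in $p_m$. Entering either of these lanes from a different lane requires a hash collision. Since $c$ is drawn after the current lane is fixed, such a collision occurs with total probability at most $2kn/q\le T^{-2}$.

Without a collision, the agent reaches $b_{m-1}$ only by staying in the sibling lane and finishing above level $3\mu n/4$. This has probability at most $(1+\mu/2)/2$ if $n=1$. Otherwise it has probability at most $T^{-2}$, again by Azuma's inequality. Hence the wire has value at most $\gamma^D(z+\beta e)$. ∎

### A.2 Simulating the Queries

Fix the randomness of the algorithm. The hidden rows lie on no cycle, so (1) defines answers for arbitrary real rows. We therefore analyze the unconditioned Gaussian instance, and let the algorithm act arbitrarily on answers that no MDP could produce.

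For $j=1,\dots,T+1$, *stage* $j$ consists of gadgets $(j-1)k+1,\dots,jk$. A *block* is the array of all rows that lead to junctions with the same $(m,i,l,c,y)$. Given $\omega$, blocks are independent, and each contains at most one planted row. We use two kinds of measurement of a block.

- A *broadcast* returns $\langle g,f\rangle$ for every row $g$ of the block, for a single vector $f\in\mathbb R^w$.
- A *scalar measurement* returns one linear functional of the whole block.

We answer query $t$ as follows, given that stages $1,\dots,t-1$ have been fully revealed.

First compute $Q$ backwards from gadget $0$. Once the junction values of a block are known, the entry of $Q$ for each row $g$ is a known constant plus $\langle g,f\rangle$, with a common known vector $f$. To continue backwards, we need only $\pi Q$ at the root of each choice tree, which is a known affine function of the block. In stage $t$, we obtain it by one scalar measurement per choice state. In stages above $t$, we make one broadcast per block.

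Next compute $x$ forwards. The flow into the junctions of a block is determined by a known linear combination of its rows. This takes $w$ scalar measurements.

Finally, reveal all rows of stage $t$, and use them to fill in the remaining entries of $Q$. The answer is exactly (1).

The *transcript* lists all measurements and reveals. There are at most $T^2$ gadgets, $T^{11}$ blocks per gadget and $T^{30}$ choice states. Hence $M=T^{32}$ bounds both the number of blocks and the number of measurements. This bound does not depend on $F$.

Call the above the *real experiment*. In the *ideal experiment*, $\omega$ has the same law, but the measurements of a block are generated from a standard Gaussian array with nothing planted. When a stage is revealed, its rows are drawn from their conditional law in the real experiment, given $\omega$ and the transcript.

The ideal experiment uses $\omega$ only at reveals. This gives the following property.

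> **(I)** Until stage $j$ is revealed, the ideal transcript is independent of the bits $\omega_i$ with $i>jk$.

### A.3 Indistinguishability

**Lemma 2.** *There are an absolute constant $C_1$ and sign vectors $\sigma_p$ such that, for every subspace $W\subseteq\mathbb R^w$ of dimension at most $T$, fewer than $w$ lanes satisfy $\|\Pi_W\sigma_p\|_2^2>C_1kT$. Here $\Pi_W$ is the orthogonal projection onto $W$.*

*Proof.* A random $w\times w$ sign matrix has operator norm $O(\sqrt w+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t^2=2kw$ and a union bound over the at most $2^{(k+1)w}$ sets of $w$ lanes. This gives sign vectors for which every such matrix $\Sigma$ has $\|\Sigma\|_{\mathrm{op}}^2\le C_1kw$. Then $\|\Pi_W\Sigma\|_F^2\le C_1kwT$, so the $w$ columns cannot all exceed the threshold. ∎

We fix these vectors. Let $\kappa=e^{C_1k+1}=T^{O(1)}$, and let $F$ be the least power of two that is at least $\kappa M^{11}$.

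**Lemma 3.** *The laws of $(\omega,\text{transcript})$ in the two experiments have total variation distance at most $T^{-5}+3/M$.*

*Proof.* All probabilities below refer to the ideal experiment.

*Step 1: true lanes are rarely captured.* Let $W$ be the span of the broadcast vectors of a block, so that $\dim W\le T$. The block *captures* lane $p$ if $\|\Pi_W\sigma_p\|_2^2>C_1kT$. By Lemma 2, the blocks of one gadget capture at most $T^{13}$ lanes in total.

Stage $1$ receives no broadcasts. For $j\ge2$, all broadcasts in stage $j$ occur before stage $j-1$ is revealed. Each true lane of stage $j$ consists of bits with index above $(j-1)k$. By (I), it is uniform and independent of these broadcasts. So the event $\mathcal E$, that some block captures the true lane of its gadget, has probability at most $T^2\cdot T^{13}/2^{k+1}\le T^{-5}$.

*Step 2: the likelihood ratio.* Condition on $\omega$, and consider a block that contains a choice state of the true lane $p$. Write $\mathbf g$ for its array. For each of the $F$ actions $a$ at that state, let $\mathbf m_a$ be the array with $T^{-1/2}\sigma_p$ in row $a$ and zeros elsewhere. These arrays are orthogonal and have squared norm $T$.

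After $i$ measurements of the block, we have observed an orthogonal projection $\Pi_i\mathbf g$. Define
$$L_{a,i}=\exp\left(\langle\Pi_i\mathbf m_a,\mathbf g\rangle-\tfrac12\|\Pi_i\mathbf m_a\|_2^2\right).$$
Each $\Pi_i$ is chosen before the corresponding observation. The newly observed component is therefore conditionally a standard Gaussian, and $L_{a,i}$ is a martingale with mean one. Let $L$ be the average over $a$ of its final value.

Given $\omega$ and the transcript so far, the blocks remain independent. Reveals have the same conditional law in both experiments. Hence the likelihood ratio of the real experiment to the ideal one is the product of $L$ over these blocks. The total variation distance is therefore
$$\mathbb E\Big(1-\prod L\Big)_+\le\Pr[\mathcal E]+\sum_{\text{blocks}}\mathbb E\big[(1-L)_+\mathbf 1_{\mathcal E^c}\big].\tag{2}$$

*Step 3: a single block.* Let $W_i$ be the span of the broadcast vectors among the first $i$ measurements. Write
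$$\Pi_i=I\otimes\Pi_{W_i}+\Pi_i' ,$$
where $\Pi_i'$ is an orthogonal projection of rank at most $M$.

Stop $L_{a,i}$ just before the first measurement at which $p$ becomes captured or $\|\Pi_i'\mathbf m_a\|_2^2>M^{-4}$. Both conditions are known before the observation. The stopped value $\tilde L_a$ therefore has mean one.

Let $\Pi$ be the projection at the earlier of the stopping times of $a$ and $b$. Then $\tilde L_a\tilde L_b$ equals the final value of a mean-one exponential martingale times $\exp\langle\mathbf m_a,\Pi\mathbf m_b\rangle$. For $a=b$, this exponent is at most $C_1k+1$. For $a\ne b$, the broadcast part contributes zero, so it is at most $M^{-4}$. Consequently,
$$\mathbb E\tilde L_a^2\le\kappa,\qquad \mathrm{Var}\Big(\frac1F\sum_a\tilde L_a\Big)\le e^{M^{-4}}-1+\frac\kappa F\le3M^{-4}.$$

Call $a$ *bad* if it meets the second stopping condition. For each $i$ we have $\sum_a\|\Pi_i'\mathbf m_a\|_2^2\le MT$. There are at most $M$ measurements, so at most $M^6T\le M^7$ actions are bad. By Cauchy–Schwarz,
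$$\mathbb E\Big[\frac1F\sum_{a\text{ bad}}\tilde L_a\Big]\le\sqrt{M^7\kappa/F}\le M^{-2}.$$

Outside $\mathcal E$, only bad actions are stopped, so $L\ge F^{-1}\sum_{a\text{ not bad}}\tilde L_a$. After averaging over $\omega$, each term of the sum in (2) is at most $\sqrt3M^{-2}+M^{-2}\le3M^{-2}$. There are at most $M$ terms. ∎

**Proof of Theorem 1.** Stage $T+1$ is never revealed. By (I), the top true wire $b_{k(T+1)}$ is uniform and independent of the ideal transcript. The probability that $\hat\pi$ selects it from the start state thus has expectation $2^{-k}$. By Markov's inequality and Lemma 3, this probability is at most $1/2$ in the real experiment, except on an event of probability $o(1)$.

Let the hard distribution be the construction conditioned on the event of Lemma 1. This changes probabilities by $o(1)$. With probability at least $0.9$, we obtain
$$J(\pi^*)-J(\hat\pi)\ge\frac H2\,\gamma^{O(\ell)}\big(\gamma^D(\alpha-\beta)\big)^{k(T+1)}.$$

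For $n=\lceil T\ell^4\rceil$, we have $(\alpha-\beta)^{k(T+1)}\ge1/2$ and $Dk(T+1)=O(T^2\ell^6)$. Since $\gamma\ge e^{-2/H}$, the error is at least $\frac H4\exp(-O(T^2\ell^6/H))$.

For $n=1$, we have $\alpha-\beta\ge1/T$ and $\gamma^D\ge T^{-O(1)}$. The error is at least $\frac H4\exp(-O(T\ell^2))$.

Choose the value of $n$ that gives the larger bound. ∎

## B Upper Bound Proofs

Here $\|\cdot\|$ denotes the sup norm and its induced operator norm. Let $\Lambda=\ln(2SAHK)$. A quantity is *negligible* if it can be made smaller than $e^{-c\Lambda}$ for any prescribed constant $c$. "With high probability" means with negligible failure probability. A *product routine* for a matrix $X$ returns $Xv$ within error $\zeta\|v\|$ for every $v$, where $\zeta=\exp(-\Lambda^{O(1)})$ is prescribed in advance.

### B.1 From Evaluations to Products and Samples

For an active state $s$, define
$$\bar P((s,a),s')=\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=s'\}],$$
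where $\tau\ge1$ is the next time the process visits an active state, with $\pi_0$ followed in between. Write $\bar P_\pi=\pi\bar P$, $L=I-\bar P_{\pi_0}$ and $G=L^{-1}$. Then $\|L\|\le2$ and $\|G\|\le H$.

**Lemma 4.** *Almost surely, it suffices to solve the MDP with matrix $\bar P$ on the active states. Given $Q^{\pi_0}$ and any vector $g$, one further evaluation yields a pair $(v,\bar Pv)$ with $v$ as close to $Gg$ as desired.*

*Proof.* Each difference $Q^\pi(s,a)-Q^\pi(s,b)$ is a rational function of $\pi$. Almost surely, it vanishes at $\pi_0$ only if it vanishes identically. By the performance difference identity, changing a policy at inactive states then changes no value. We fix $\pi_0$ at those states.

On active states, $Q^\pi=\bar r+\bar PV^\pi$ for a fixed vector $\bar r$. The suboptimality at an inactive state is at most the largest suboptimality at an active one.

For a small $\theta>0$, take the SPMA step
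$$\pi'(a|s)=\pi_0(a|s)\big(1+\eta_sA^{\pi_0}(s,a)\big),\qquad\eta_s=\frac{\theta\,g(s)}{\sum_a\pi_0(a|s)A^{\pi_0}(s,a)^2}.$$
Then $\pi'A^{\pi_0}=\theta g$. Hence
$$v:=\frac{V^{\pi'}-V^{\pi_0}}\theta=(I-\bar P_{\pi'})^{-1}g,\qquad\bar Pv=\frac{Q^{\pi'}-Q^{\pi_0}}\theta .$$
Finally, $\|v-Gg\|\le H^2\|g\|\max_s\|\pi'(\cdot|s)-\pi_0(\cdot|s)\|_1$, which we control through $\theta$. ∎

**Lemma 5.** *Given a product routine for a substochastic matrix with at most $S$ columns, $\tilde O(1)$ calls produce a sweep. The law of each draw is within negligible total variation distance of its row. Repetitions are independent.*

*Proof.* Add the sink as a coordinate, so that each row $p$ is a distribution on $N\le S+1$ points. Products with the completed matrix are still available, because $\langle p,v\rangle=\langle p,v-v_{\rm sink}\mathbf 1\rangle+v_{\rm sink}$.

One trial proceeds as follows. For each coordinate $i$, draw an independent Poisson process on $[1,\infty)$ with intensity $y^{-2}dy$. Give each point the label $i$ and $O(\Lambda)$ independent random signs. Row $p$ assigns this point the weight $p_iy$. With $O(\Lambda)$ products, we obtain for every row:

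- the total weight $Z$;
- the signed totals $Z_j$, one for each sign;
- for each binary digit of the label, the total weight of the points whose digit is one.

Draw uniform thresholds $\theta_1\in[2,3]$ and $\theta_2\in[0.8,0.85]$. A row accepts if $Z\ge\theta_1$ and $|Z_j|\ge\theta_2Z$ for all $j$. It then decodes each digit by comparing the corresponding total with $Z/2$.

Fix a row and first assume exact products. The weights above $1$ form a Poisson process with intensity $y^{-2}dy$. Their labels are independent draws from $p$, independent of all weights and signs. The remaining weights are independent of these points and have expected total $\sum_ip_i\ln(1/p_i)\le\ln N$.

With probability $\Omega(1/\Lambda)$, exactly one weight exceeds $1$, it exceeds $3+38\ln N$, and the others sum to at most $2\ln N$. The row then accepts.

If no weight exceeds $0.6Z$, Chebyshev's inequality shows that each sign test passes with probability at most $0.6/0.64$. Acceptance then has negligible probability. In every other accepted trial, the largest weight exceeds $1$ and its label is decoded correctly. Acceptance depends only on weights, signs and thresholds, so this label has law $p$.

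With high probability, the query vectors have norm $e^{O(\Lambda)}$. The thresholds are random, and the digit comparisons have margin at least $0.2$. Hence sufficiently small product errors change the outcome with negligible probability. Run $O(\Lambda^2)$ trials, and let each row use its first accepted one. ∎

**Lemma 6.** *With high probability, $\tilde O(\sqrt H)$ evaluations build a product routine for $\bar P$ that uses $\tilde O(1)$ evaluations per call.*

*Proof.* By Lemma 4, it suffices to build a product routine for $L$, since a probe with $g\approx Lv$ returns $\bar Pv$ approximately.

Define $R_\alpha=(I+\alpha L)^{-1}$. For $\mathrm{Re}\,\alpha>0$,
$$R_\alpha=\alpha^{-1}\int_0^\infty e^{-t/\alpha}e^{-tL}\,dt .$$
Each $e^{-tL}$ is substochastic. So $R_\alpha$ is substochastic for real $\alpha>0$, and $\|R_\alpha\|\le|\alpha|/\mathrm{Re}\,\alpha$ in general.

The series $R_{2H}=-\sum_{j\ge1}(-G/2H)^j$ converges geometrically, so Lemma 4 gives a routine for $R_{2H}$. Let $b=(8H)^{1/6}$. We divide $\alpha$ by $b$ six times, reaching $\alpha=1/4$. At that point $\|I-R_{1/4}\|\le1/2$ and $L=4\sum_{j\ge1}(I-R_{1/4})^j$, which gives the desired routine.

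It remains to pass from $R_\alpha$ to $R_{\alpha/b}$. We first build a slow routine, and then use it to learn a preconditioner.

*A slow routine.* Let $N=I-R_\alpha$. For complex $|z|<1$,
$$(I-zN)^{-1}=\frac{I-zR_{\alpha(1-z)}}{1-z}.\tag{3}$$
The norm of this matrix is at most $2/(1-|z|)$. Cauchy's estimate at radius $j/(j+1)$ gives $\|N^j\|\le2e(j+1)$.

Now fix $z=1-1/b\ge1/3$ and let $B=I+(b-1)R_\alpha=b(I-zN)$. By (3),
$$B^{-1}=I-zR_{\alpha/b}.$$
The iteration $y\leftarrow v+zNy$ therefore gives a routine for $R_{\alpha/b}$ with $\tilde O(b)$ calls to $R_\alpha$. It amplifies errors by at most $\sum_jz^j\|N^j\|=O(b^2)$.

*A fast routine.* Use the slow routine and Lemma 5 to form independent empirical versions $\hat R_1,\dots,\hat R_m$ of $R_{\alpha/b}$. Each is the average of $\tilde O(b^2)$ sweeps, and $m=\tilde O(1)$. This costs $\tilde O(b^3)=\tilde O(\sqrt H)$ calls to $R_\alpha$. To solve $By=v$, start from $y_0=0$ and iterate
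$$y_i=y_{i-1}+(I-z\hat R_i)(v-By_{i-1}).$$
Step $i$ multiplies the error by $z(\hat R_i-R_{\alpha/b})B$. Since $\|B\|\le b$, Hoeffding's inequality shows that this matrix halves the norm of any fixed vector with high probability.

Apply this to the successive images of each coordinate vector. The product of the $m$ matrices then has norm at most $S2^{-m}$, so the routine is accurate for all inputs simultaneously. Errors in the calls to $R_\alpha$ are amplified by at most $(2b)^{O(m)}$. It thus suffices to increase $\ln(1/\zeta)$ by a factor $O(\Lambda)$ at the preceding level.

The fast routine makes $\tilde O(1)$ calls to $R_\alpha$. There are only six levels, so both cost bounds follow. ∎

From now on we condition on $\pi_0$ and on a successful construction of this routine.

### B.2 Lookahead From Few Samples

We use the empirical Bernstein inequalities of Maurer and Pontil (2009) in the following form. From $N$ independent copies of a variable in $[0,B]$, one can compute a number that, with high probability, lies below the mean by at most
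$$O\big(\sqrt{\mathrm{Var}\cdot\Lambda/N}+B\Lambda/N\big).$$

**Lemma 7.** *Let $X\ge0$ be a transition matrix with row sums at most $1-1/h$, and let $c\ge0$ be known costs. Suppose that the solution of $W^*=\min_a(c+XW^*)$ satisfies $\|W^*\|\le1$. With high probability, $\tilde O(h)$ sweeps suffice to compute $W\ge0$ such that*
$$W(s)\le c(s,a)+(XW)(s,a)\quad\text{for all }(s,a),\qquad W\ge W^*-\tfrac14 .$$

*Proof.* Let $n_0$ be the power of two in $[6h,12h)$, and let $\theta=1/(600\log_2n_0)$. For powers of two $n\le n_0$, define a procedure $\mathrm{Est}_n(c)$.

For $n=1$, it returns $W(s)=\min\{1/h,\ \min_ac(s,a)\}$.

For $n>1$, write $B=n/h$. The procedure first computes $W_1=\mathrm{Est}_{n/2}(c)$. Let $c'=c+XW_1-W_1$, which is nonnegative by claim (ii) below. Using $O(n\Lambda/\theta^2)$ fresh sweeps, it computes $\hat c$ with
$$0\le\hat c\le c',\qquad c'-\hat c\le\theta\left(\frac{\mathrm{Var}_X(W_1)}B+\frac1h\right).\tag{4}$$
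This follows from the empirical Bernstein bound, the AM–GM inequality and clipping at zero. It needs only a union bound over rows, so dependence between rows is harmless. The procedure then computes $W_2=\mathrm{Est}_{n/2}(\hat c)$ and returns $W=W_1+W_2$. In total, $\mathrm{Est}_{n_0}$ uses $\tilde O(h)$ sweeps.

Consider strategies that, at each step, either take an action or wait in place at cost $1/h$. Nothing is charged after reaching the sink. Let $\epsilon_n=5\theta\log_2n\le1/120$. We prove by induction that the output of $\mathrm{Est}_n(c)$ satisfies:

1. (i) $0\le W\le n/h$.
2. (ii) $W\le c+XW$.
3. (iii) Some $n$-step strategy has expected cost at most $W(s)+\epsilon_nn/h$ from every state $s$.

All three hold for $n=1$. Claims (i) and (ii) pass to $W_1+W_2$, because $\hat c\le c'$.

For (iii), run the strategy of $W_2$ for $n/2$ steps, and then that of $W_1$. Over the first half, let $C$ and $\hat C$ be the expected costs under $c$ and $\hat c$, including waits. Let $Y$ be the expected sum of $c'-\hat c$ over the actions taken in that half. Telescoping gives
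$$C=\hat C+Y+W_1(s)-\mathbb EW_1(s_{n/2}).\tag{5}$$
By induction, $\hat C\le W_2(s)+\epsilon_{n/2}B/2\le B$. Hence $C\le3B/2+Y$.

Since $W_1-XW_1\le c$ and $0\le W_1\le B/2$,
$$\mathrm{Var}_X(W_1)=XW_1^2-W_1^2+(W_1-XW_1)(W_1+XW_1)\le XW_1^2-W_1^2+Bc .$$
The expected sum of these variances over the first half is therefore at most $B^2/4+BC$. By (4),
$$Y\le\theta\left(\frac B4+C+\frac B2\right)\le\theta\left(\frac{9B}4+Y\right),$$
so $Y\le5\theta B$. The second half costs at most $\mathbb EW_1(s_{n/2})+\epsilon_{n/2}B/2$. Adding this to (5) proves (iii).Finally, consider any $n_0$-step strategy. Since $c\ge W^*-XW^*$, its expected action cost is at least $W^*(s)-\Pr[s_{n_0}\ne\text{sink}]$. A trajectory that avoids the sink either acts at least $3h$ times or waits at least $3h$ times. The first case has probability at most $e^{-3}$. In the second case, the waiting cost exceeds $1$. So the total expected cost is at least $W^*(s)-e^{-3}$. By (iii),
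$$W\ge W^*-e^{-3}-\tfrac{12}{120}\ge W^*-\tfrac14 .\qquad∎$$

### B.3 Proof of Theorem 2

*Computing the lookahead.* Fix a policy $\pi$ that does not depend on the stored sweeps. Let $X=\lambda\bar P$ and $\Delta=\max A^\pi$, and assume $\Delta>0$, since otherwise $\pi$ is optimal. Let $q=A^\pi+XU$ with $U=\max_aq$. Since $\pi A^\pi=0$, we have $0\le U\le h\Delta$.

We maintain a vector $u$ and a bound $d$ such that
$$c:=u-A^\pi-Xu\ge0,\qquad\|u-U\|\le d .$$
Initially $u=h\Delta\mathbf 1$ and $d=h\Delta$. The optimal cost for $c$ is $u-U$.

One product gives a vector $\tilde c$ with $0\le\tilde c\le c\le\tilde c+d/(4h)$. Replacing $c$ by $\tilde c$ lowers the optimal cost by at most $d/4$. Apply Lemma 7 to $\tilde c/d$, and subtract $d$ times its output from $u$. Both invariants then hold with $d$ halved.

After $O(\Lambda)$ repetitions and one further product, we know $q$ up to a negligible multiple of $\Delta$. This uses $\tilde O(1)$ products and $\tilde O(h)$ sweeps, each sweep once.

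*Reusing the sweeps.* Define a reference sequence of policies by running Algorithm 1 with the exact $q_t$ and the same added noise. This sequence is independent of the stored sweeps. By a union bound, with high probability the computation above succeeds at all $K$ reference policies.

The added noise has width $\Delta_t/(4H^2)$. So with high probability, at every state and iteration, the two largest perturbed entries differ by more than twice the approximation error. On these events, induction shows that the algorithm follows the reference sequence exactly.

*Contraction.* Let $\pi'$ follow $\pi$ in the reference sequence, and let $E=V^*-V^\pi$. Then $E\ge0$ and $\Delta\le\|E\|$. Since $\pi'$ is nearly greedy and $U\ge0$,
$$U\le\pi'A^\pi+\bar P_{\pi'}U+\frac\Delta{4H^2}.$$
We also have $V^{\pi'}-V^\pi=(I-\bar P_{\pi'})^{-1}\pi'A^\pi$. Together these give
$$V^{\pi'}-V^\pi\ge U-\frac{\|E\|}{4H}.\tag{6}$$

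Next, $E=\pi^*A^\pi+\bar P_{\pi^*}E$ and $U\ge\pi^*A^\pi+\lambda\bar P_{\pi^*}U$. Subtracting,
$$E-U\le(1-\lambda)\bar P_{\pi^*}E+\lambda\bar P_{\pi^*}(E-U).$$
Since $h\le H$, it follows that
$$E-U\le\frac{(1-\lambda)\gamma}{1-\lambda\gamma}\|E\|=\frac{\gamma}{\gamma+h/H}\|E\|\le\left(1-\frac h{2H}\right)\|E\|.\tag{7}$$

Combining (6) and (7) gives
$$\|V^*-V^{\pi'}\|\le\left(1-\frac h{4H}\right)\|V^*-V^\pi\| .$$
The initial error is at most $H$, which proves the rate.

*Cost.* Step 1 of Algorithm 1 uses $\tilde O(\sqrt H)$ evaluations, Step 2 uses $\tilde O(h)$, and Step 3 uses $\tilde O(K)$. All remaining work consists of polynomially many elementary operations on stored vectors and samples. ∎
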